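\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\whbeta}{\widehat\beta}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\miid}{m_{\mathrm{iid}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Exact Cost of Non-negativity in Unbiased Estimation of the Reciprocal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-marginal inference for doubly intractable models needs an estimator of $\beta=1/\ee Z$ that is both unbiased and non-negative. Such estimators exist when $0\le Z\le b$ for a known $b$. We determine how many samples they need. Over all sequential procedures that rely only on this bound, the least expected cost of relative variance $V$ is $c(V)\,b\beta$, to within one sample, whenever $Z$ has no atom at $b$. The function $c$ is explicit, with $c(0)=1$ and $c(V)=\pi/(4(1+V))$ for $V\ge\pi/2-1$. The optimum is attained exactly by a randomly truncated product combined with importance sampling. When $b$ is a loose bound, we show that plain iid sampling is asymptotically as good, and that every asymptotically optimal estimator has the same limit law, a truncated normal with a possible atom at zero. We also give an implementation that needs no pilot run, and a lower bound on the work of pseudo-marginal algorithms.
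\end{abstract}

\section{Introduction}
\label{sec:intro}
When a likelihood contains an unknown normalizing constant $\mu=\ee Z$, an unbiased estimator of $\beta=1/\mu$ can replace $\beta$ in a Metropolis--Hastings algorithm without changing the target distribution, provided that the estimator is never negative; see \cite{AR09}. A natural candidate is the \emph{product estimator} of \cite{BCG15},
\begin{equation}
\label{eq:prod}
\whbeta(w)=\frac{w}{q_N}\prod_{i=1}^N(1-wZ_i).
\end{equation}
Here the $Z_i$ are iid copies of $Z$, and $N$ is independent of them with $\pp(N=n)=q_n>0$ for $n\ge0$. \cite{MKJ19} analyzed \eqref{eq:prod} under the variance-minimizing choice of $(q_n)$. They showed that, as $w\searrow0$, its expected time variance product decreases to that of the ratio estimator and its error has a Laplace limit.

They also noted that a bound $Z\le b$ makes \eqref{eq:prod} non-negative once $w\le1/b$. With their choice of $(q_n)$, this restriction forces $\ee N\ge b\beta-1$, however small the variance of $Z$ is and however little accuracy is wanted. A priori bounds on importance weights are often crude, so $b\beta$ can be enormous. Is this cost a defect of \eqref{eq:prod}, or of the problem? More precisely, \emph{what is the least expected cost of any non-negative unbiased estimator of $\beta$ with a given variance?} We answer this question as follows.
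\begin{itemize}
\item We find the exact trade-off between cost and variance over all sequential procedures, including those that choose their evaluation points adaptively. It is attained by \eqref{eq:prod} with $w=1/b$ and importance sampling. The lower bound holds at every input, not only in the worst case.
\item For procedures that see only iid copies of $Z$, we determine the least cost up to an explicit factor. This factor is always below $17$, and it tends to one, uniformly in the accuracy, as the bound $b$ becomes loose.
\item We show that all asymptotically optimal procedures have the same joint limit law for cost and output.
\item We deduce a lower bound on the work of pseudo-marginal algorithms that holds for every proposal density.
\item We give a procedure that approaches the optimum without estimating any moment of $Z$.
\end{itemize}

\emph{Background:} The closest earlier work is that of \cite{JT15}. Their results imply that no non-negative unbiased estimator of $\beta$ exists if $Z$ is known only to be non-negative. Their proofs couple the input with a contaminated version of it, and our Lemma~\ref{lem:key} is a quantitative form of that coupling. It compares the cost of an arbitrary procedure, weighted by its output, with a geometric variable in the Laplace transform order. It is classical that this order controls fractional moments; see \cite{K83} and \citet[Chapter~5]{SS07}. Our observation is that the cost--variance problem depends on exactly such a moment, so that the comparison loses nothing.

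Earlier optimality results for \eqref{eq:prod} concern the choice of parameters within that family. In particular, truncation laws of the form \eqref{eq:qa} below are due to \cite{BCG15}; see also \cite{RG15}. Other series estimators, which may be negative, are studied by \cite{L15} and \cite{CCS24}. The standard lower bound for sequential unbiased estimation is that of \cite{W47}, which \cite{M19} applies to Bernoulli factories. It does not involve $b$. The lower bound of \cite{DKLR00} does involve the range of $Z$, but it holds up to constants and concerns procedures that guarantee a relative error for every input.

\emph{Organization of the paper:} Section~\ref{sec:proper} contains the bounds and the limit theorem, and Section~\ref{sec:impl} the implementation. Section~\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Properties of Non-negative Estimators}
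\label{sec:proper}
Write $Z=h(U)$, where $U$ has a known atomless distribution. For example, $U$ can be the random numbers used in one simulation run. Let $\mathcal H_b$ be the set of measurable functions $h$ with values in $[0,b]$ and $\ee\,h(U)>0$.

A \emph{procedure} evaluates $h$ at $N$ points, chosen one at a time, and returns a number $T$. Each point, the decision to stop, and the output are measurable functions of a random seed and the values seen so far. The procedure is \emph{valid} if, for every $h\in\mathcal H_b$,
\[
N<\infty\ \text{ and }\ T\ge0\quad\text{a.s.},\qquad \ee T=1/\ee\,h(U).
\]
Thus any sampling technique is allowed, but correctness may rest only on the bound $b$, and not on further structure such as smoothness of $h$. An \emph{iid procedure} is one that uses only its seed and iid copies of $Z$.

Fix $h\in\mathcal H_b$ with $\mu<b$, and put
\[
L=b\beta,\qquad v=\frac{\var\,Z}{\mu^2},\qquad \eta=\frac{\ee Z^2}{b\,\ee Z}=\frac{1+v}{L}\in(0,1].
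\]
A small $\eta$ means that the bound is loose. For $V>0$, let $m(V)$ be the infimum of $\ee N$ over valid procedures with $\var\,T\le V\beta^2$, and let $\miid(V)$ be the same infimum over valid iid procedures. Cost and variance are both computed at the fixed $h$, so procedures tuned to $h$ are admitted.

Let $\E$ be a standard exponential random variable, and define, for $a,V\ge0$,
\begin{equation}
\label{eq:c}
g(a)=\ee\sqrt{a+\E},\qquad c(V)=\sup_{a\ge0}\left\{\frac{g(a)^2}{1+V}-a\right\}.
\end{equation}
Finally, let $\gamma_n=L^{-1}(1-L^{-1})^n$, $n\ge0$, be the geometric distribution with mean $L-1$.

\begin{theorem}
\label{thm:exact}
The following statements hold.
\begin{itemize}
\item[(i)] Suppose that a valid procedure has $\ee N<L-1$. Then there is an $a>0$ such that the distribution
\begin{equation}
\label{eq:qa}
q_n\propto\frac{\gamma_n}{\sqrt{a+n}},\qquad n\ge0,
\end{equation}
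has mean $\ee N$, and
\[
\frac{\var\,T}{\beta^2}\ge\sum_{n\ge0}\frac{\gamma_n^2}{q_n}-1.
\]
If $\pp(Z=b)=0$, equality is attained at the same expected cost by a valid procedure, namely $\whbeta(1/b)$ with the distribution \eqref{eq:qa} and importance sampling.
\item[(ii)] For every $V>0$ we have $m(V)\ge c(V)L-1$. If $\pp(Z=b)=0$, then also $m(V)\le c(V)L$.
\item[(iii)] Every valid procedure satisfies $\ \ee N\,\ee T^2\ge\frac{\pi}{4}(L-2)\,\beta^2$.
\end{itemize}
\end{theorem}

\begin{remark}[The function $c$]
\label{rem:c}
Let $J(a)=\ee(a+\E)^{-1/2}=\sqrt\pi\,e^a\operatorname{erfc}(\sqrt a)$, so that $g(a)=\sqrt a+J(a)/2$. For $V>0$ the supremum in \eqref{eq:c} is attained at a unique point $a_V$; see Lemma~\ref{lem:c}. If $V<\pi/2-1$, then $a_V$ solves $g(a)J(a)=1+V$. Otherwise $a_V=0$ and
\[
c(V)=\frac{\pi}{4(1+V)}.
\]
Some rounded values are:
\[
\begin{array}{c|ccccc}
V&0&0.045&0.141&0.571&1\\ \hline
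c(V)&1&0.82&0.71&0.50&0.39
\end{array}
\]
Note that $L$ is the expected cost of one rejection sample from the distribution with density $h/\mu$ relative to $U$. So $c(V)$ expresses the cost of the best estimator as a fraction of the cost of one rejection sample.
\end{remark}

The importance density in Theorem~\ref{thm:exact} depends on $h$. The next result shows that it can be dispensed with when the bound is loose. It also covers very small $V$, where the sampling noise of $Z$ becomes the dominant cost.

\begin{theorem}
\label{thm:iid}
For every $V>0$,
\[
\max\left\{c(V)L-1,\ \frac vV\right\}\le\miid(V)\le(1+\eta)^{5/2}(1+2\sqrt\eta)\,\max\left\{c(V)L,\ \frac vV\right\}.
\]
The upper bound is met by a product estimator \eqref{eq:prod} with $w\le1/b$.
\end{theorem}

To illustrate, take $L=10^6$, $v=9$ and $V=1$, so that $\eta=10^{-5}$. The Wolfowitz bound $v/V$ asks for only $9$ samples. Theorem~\ref{thm:iid} places the true cost between $392{,}698$ and $395{,}200$.

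\begin{remark}[The role of the sign]
\label{rem:sign}
The dependence on $b$ is caused by non-negativity. To see this, suppose $v>0$, and put $\ell=1+v+v/V$, $w=\beta/\ell$ and $q_n=\ell^{-1}(1-\ell^{-1})^n$. Summing a geometric series shows that \eqref{eq:prod} then has relative variance $V$ and expected cost $v+v/V$, which is $18$ in the example. To make it unbiased on all of $\mathcal H_b$, fix $n_0$ and, on the event $\{N\ge n_0\}$, return
\[
\frac{T'}{\pp(N\ge n_0)}\prod_{i=1}^{n_0}(1-wZ_i),
\]
where $T'$ is an independent output of the procedure in Section~\ref{sec:impl}. The resulting changes in cost and variance at $h$ vanish as $n_0\to\infty$.
\end{remark}

The Laplace limit of \cite{MKJ19} describes a regime in which the variance tends to zero. In pseudo-marginal applications the relative variance is usually of order one. In that regime optimality alone determines the limit law. For $V>0$, put $\kappa_V=(1+V)/g(a_V)$, and let $X_V$ have density
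\begin{equation}
\label{eq:f}
f_V(x)=\frac{e^{-x}}{\kappa_V\sqrt{a_V+x}},\qquad x>0,
\end{equation}
with the remaining mass at zero. By Lemma~\ref{lem:c}, this mass is $(1-2c(V))_+$.

\begin{theorem}
\label{thm:limit}
Fix $V>0$. Consider any sequence of bounds, integrands and valid procedures such that $L\to\infty$, $\limsup\var\,T/\beta^2\le V$ and $\limsup\ee N/L\le c(V)$. Then
\[
\left(\frac NL,\ \frac T\beta\right)\stackrel{d}{\longrightarrow}\left(X_V,\ \kappa_V\sqrt{a_V+X_V}\right).
\]
In particular, the limit of $T/\beta$ has the truncated normal density $2\kappa_V^{-2}\exp(a_V-y^2/\kappa_V^2)$ on $y>\kappa_V\sqrt{a_V}$, together with an atom at zero if $V>\pi/2-1$.
\end{theorem}

One might hope to avoid the cost $L$ inside a Markov chain by using cheap, noisy estimates and running for longer. The next theorem rules this out. Let $\varpi(\theta)\propto u(\theta)\beta(\theta)$ be a target density with $u>0$ known. For each $\theta$, suppose that $\beta(\theta)$ is estimated by a procedure that is valid for a bound $b(\theta)$, and put $L(\theta)=b(\theta)\beta(\theta)$.

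\begin{theorem}
\label{thm:pm}
Run the pseudo-marginal Metropolis--Hastings algorithm in stationarity, with any proposal density. Let $\overline m<\infty$ be the expected number of evaluations per iteration. Let $\phi(\theta)$ have mean $0$ and variance $1$ under $\varpi$, and suppose that its ergodic average has asymptotic variance $\sigma_\phi^2<\infty$. Then
\[
\overline m\,(1+\sigma_\phi^2)\ge\frac\pi4\left(\int|\phi(\theta)|\sqrt{(L(\theta)-2)_+}\;\varpi(\theta)\,\rmd\theta\right)^2.
\]
\end{theorem}

\begin{remark}[Other functions of the mean]
Let $\varphi(\mu)=\sum_n d_n(b-\mu)^n$ converge on $(0,b]$, with all $d_n>0$. Theorem~\ref{thm:exact}(i) and its proof carry over to the estimation of $\varphi(\mu)$. One takes $\gamma_n=d_n(b-\mu)^n/\varphi(\mu)$ and the estimator $(d_N/q_N)\prod_{i\le N}(b-Z_i)$. For $\varphi(\mu)=e^{-\mu}$, this shows that the generalized Poisson estimators of \cite{FPR08}, combined with importance sampling, contain an exact optimum over all valid procedures.
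\end{remark}

\section{An Implementation}
\label{sec:impl}
The optimal truncation law depends on $\mu$, which is unknown. By Theorem~\ref{thm:limit}, however, what matters is the ratio $N/L$, and the running product
\[
\Pi_n=\prod_{i=1}^n(1-Z_i/b),\qquad \Pi_0=1,
\]
is close to $e^{-n/L}$ when $\eta$ is small. We therefore truncate according to the size of the product rather than the number of its factors. Given $V>0$ and a tolerance $\delta>0$, proceed as follows.
\begin{enumerate}
\item Draw $X_V$. If $X_V=0$, return $T=0$. Otherwise put $j=\lfloor X_V/\delta\rfloor$ and $q_j=\int_{j\delta}^{(j+1)\delta}f_V(x)\,\rmd x$.
\item Generate $Z_1,Z_2,\dots$ up to the first index $N$ with $\Pi_N\le e^{-(j+1)\delta}$.
\item Return
\[
T=\frac1{b\,q_j}\sum_{n=0}^{N-1}\Pi_n\,\mathbb I\left(\Pi_n\le e^{-j\delta}\right).
\]
\end{enumerate}
Step 1 needs a truncated normal variable and the error function. The other steps take constant memory and constant work per sample.

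\begin{theorem}
\label{thm:impl}
This iid procedure is valid, and for every $h\in\mathcal H_b$,
\[
\ee N\le(1+2\delta+2\eta)\,c(V)L,\qquad
\frac{\ee T^2}{\beta^2}\le(1+V)\,e^{\delta}\left(1+\frac{2\eta}{\delta}\right)^2.
\]
\end{theorem}

Thus cost and variance are always finite, and the procedure is asymptotically optimal among all valid procedures as $\delta\to0$ and $\eta/\delta\to0$. In the example following Theorem~\ref{thm:iid}, the choice $\delta=0.01$ gives relative variance below $1.03$ at an expected cost below $400{,}600$.

\section{Conclusion}
\label{sec:conc}
When an upper bound on $Z$ is the only prior information, a non-negative unbiased estimator of $1/\ee Z$ costs an explicit fraction $c(V)$ of a rejection sample. The product estimator, suitably tuned, is optimal among all procedures, and its cost cannot be lowered by adaptive sampling or stopping. For iid procedures our bounds match asymptotically when the bound on $Z$ is loose. When $\eta$ is not small, they leave a constant factor, and the exact value of $\miid(V)$ remains open.

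\appendix
\section{Appendix}
\label{sec:proofs}
Throughout, $W=T/\beta$, so that $W\ge0$ and $\ee W=1$.

\subsection{Preliminary lemmas}

\begin{lemma}
\label{lem:key}
Every valid procedure satisfies
\begin{equation}
\label{eq:key}
\ee\left[Ws^N\right]\le\frac1{L-s(L-1)}=\sum_{n\ge0}\gamma_ns^n,\qquad 0<s<1.
\end{equation}
Moreover, \eqref{eq:key} implies
\begin{equation}
\label{eq:keycont}
\ee\left[We^{-t(N+1)/L}\right]\le\frac1{1+t}=\ee\,e^{-t\E},\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
Partition the domain of $h$ into $k$ cells, each of probability $1/k$ under the distribution of $U$. Independently for each cell, keep $h$ with probability $s$, and otherwise replace it by the constant $b$. The resulting function $\widetilde h$ belongs to $\mathcal H_b$. Its integral $\widetilde\mu$ lies in $[\mu,b]$, has mean $s\mu+(1-s)b$, and has variance at most $b^2/k$.

Run the procedure on $h$ and on $\widetilde h$ with the same seed, independent of $\widetilde h$, and call the outputs $T$ and $\widetilde T$. The run on $h$ visits at most $N$ cells. Given the seed, all of them are kept with probability at least $s^N$, and in that case the two runs coincide. Since $\widetilde T\ge0$,
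\[
\ee\left[Ts^N\right]\le\ee\,\widetilde T=\ee\,[1/\widetilde\mu].
\]
By bounded convergence, the right side tends to $1/(s\mu+(1-s)b)$ as $k\to\infty$. Multiplying by $\mu$ gives \eqref{eq:key}. Taking $s=e^{-t/L}$ bounds the left side of \eqref{eq:keycont} by $1/(1+L(e^{t/L}-1))\le1/(1+t)$.
\end{proof}

\begin{lemma}
\label{lem:bern}
Let $W,X,Y$ be non-negative, with $\ee W=1$, $\ee Y<\infty$ and $\ee[We^{-tX}]\le\ee\,e^{-tY}$ for all $t>0$. Then, for $a\ge0$,
\begin{equation}
\label{eq:chain}
\ee\sqrt{a+Y}\le\ee\left[W\sqrt{a+X}\right]\le\sqrt{\ee W^2\,(a+\ee X)}.
\end{equation}
The first inequality is an equality if and only if $\ee[W;X\in\rmd x]=\pp(Y\in\rmd x)$.
\end{lemma}

\begin{proof}
We have $\sqrt y=\int_0^\infty(1-e^{-ty})\,\Lambda(\rmd t)$ for $y\ge0$, where $\Lambda(\rmd t)=\rmd t/(2\sqrt\pi\,t^{3/2})$. By Tonelli's theorem,
\[
\ee\left[W\sqrt{a+X}\right]-\ee\sqrt{a+Y}=\int_0^\infty e^{-ta}\left(\ee\,e^{-tY}-\ee\left[We^{-tX}\right]\right)\Lambda(\rmd t).
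\]
The integrand is continuous and non-negative. This gives the first inequality, and the equality case follows from uniqueness of Laplace transforms. The second inequality is Cauchy--Schwarz.
\end{proof}

We extend \eqref{eq:f} to $V=0$ by setting $f_0(x)=e^{-x}$.

\begin{lemma}
\label{lem:c}
\begin{itemize}
\item[(a)] For $V>0$, the maximizer $a_V$ is as described in Remark~\ref{rem:c}.
\item[(b)] The function $\psi(V)=(1+V)c(V)$ is convex and non-increasing, with $\psi(0)=1$ and $\psi(V)\ge\max\{\pi/4,\,1-\sqrt V\}$.
\item[(c)] For $V\ge0$, we have $\int f_V=\min\{1,2c(V)\}$ and $\ee X_V=c(V)$.
\item[(d)] If $V\ge0$, $\lambda>0$ and $q_j\ge\int_{j\lambda}^{(j+1)\lambda}f_V$ for all $j\ge0$, then
\begin{equation}
\label{eq:disc}
\sum_{j\ge0}\frac{e^{-2j\lambda}}{q_j}\le\frac{1+V}{(1-e^{-\lambda})^2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $a>0$ we have $(g^2)'=gJ$, and Cauchy--Schwarz gives
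\[
2(gJ)'(a)=J(a)^2-g(a)\,\ee(a+\E)^{-3/2}<0.
\]
Also $g(0)=\sqrt\pi/2$, $J(0)=\sqrt\pi$ and $1\le g(a)J(a)\le\sqrt{1+1/a}$. Hence $g^2$ is strictly concave, and its slope decreases continuously from $\pi/2$ to $1$. This proves (a).

(b) Since $g(a)^2=a+1-\var\sqrt{a+\E}$,
\[
\psi(V)=\sup_{a\ge0}\left\{1-\var\sqrt{a+\E}-aV\right\}.
\]
This is convex, non-increasing and at most $1$. The choice $a=0$ gives $\pi/4$. The map $x\mapsto\sqrt{a+x}$ has Lipschitz constant $1/(2\sqrt a)$ on $[0,\infty)$, so $\var\sqrt{a+\E}\le1/(4a)$. Optimizing over $a$ gives $\psi(V)\ge1-\sqrt V$.

(c) The case $V=0$ is immediate. For $V>0$, with $a=a_V$,
\[
\int f_V=\frac{g(a)J(a)}{1+V},\qquad \int(a+x)f_V(x)\,\rmd x=\frac{g(a)^2}{1+V}=a+c(V).
\]
If $a>0$, the first integral is $1$, and $c(V)\ge c(\pi/2-1)=1/2$. If $a=0$, it is $2c(V)$. In both cases the second identity gives $\ee X_V=c(V)$.

(d) By Cauchy--Schwarz,
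\[
e^{-2j\lambda}(1-e^{-\lambda})^2=\left(\int_{j\lambda}^{(j+1)\lambda}e^{-x}\,\rmd x\right)^2\le q_j\int_{j\lambda}^{(j+1)\lambda}\frac{e^{-2x}}{f_V(x)}\,\rmd x.
\]
Divide by $q_j$, sum over $j$, and use $\int_0^\infty e^{-2x}/f_V(x)\,\rmd x=1+V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
(i) Since $L>1$, \eqref{eq:key} excludes $\ee N=0$. The mean of \eqref{eq:qa} is continuous in $a$. It tends to $0$ as $a\searrow0$, because $\gamma_0>0$, and to $L-1$ as $a\to\infty$. So it equals $\ee N$ for some $a>0$. For this $a$, write
\[
G=\sum_n\gamma_n\sqrt{a+n},\qquad D=\sum_n\frac{\gamma_n}{\sqrt{a+n}}.
\]
Then $a+\ee N=\sum_n(a+n)q_n=G/D$ and $\sum_n\gamma_n^2/q_n=GD$. By \eqref{eq:key}, Lemma~\ref{lem:bern} applies with $X=N$ and $Y\sim(\gamma_n)$. It gives
\[
\ee W^2\ge\frac{G^2}{a+\ee N}=GD,
\]
which is the stated bound.

Now suppose that $\pp(Z=b)=0$. Then $r=(b-h)/(b-\mu)$ is an almost everywhere positive probability density relative to the distribution of $U$. Draw iid points $U_i'$ from it. Given an arbitrary integrand $h'\in\mathcal H_b$, use in $\whbeta(1/b)$ the variables
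\[
Z_i'=b-\frac{b-h'(U_i')}{r(U_i')}.
\]
They satisfy $Z_i'\le b$ and have mean $\mu'=\ee\,h'(U)$. The output is therefore non-negative, and by Tonelli's theorem its mean is $b^{-1}\sum_n(1-\mu'/b)^n=1/\mu'$. So the procedure is valid for any positive distribution $(q_n)$. When $h'=h$, every $Z_i'$ equals $\mu$. Then $W=\gamma_N/q_N$ and $\ee W^2=\sum_n\gamma_n^2/q_n$.

(ii) By \eqref{eq:keycont}, Lemma~\ref{lem:bern} applies with $X=(N+1)/L$ and $Y=\E$. If $\var\,W\le V$, it gives
\[
g(a)^2\le(1+V)\left(a+\frac{\ee N+1}{L}\right)\qquad\text{for all }a\ge0.
\]
Hence $\ee N+1\ge c(V)L$. For the upper bound, use the procedure from (i) with $N=\lfloor X_V/\lambda\rfloor$, where $e^{-\lambda}=1-1/L$. Then $\ee W^2\le1+V$ by \eqref{eq:disc}, and $\ee N\le c(V)/\lambda\le c(V)L$.

(iii) Let $Y\sim(\gamma_n)$. Lemma~\ref{lem:bern} with $a=0$ gives $\ee N\,\ee W^2\ge(\ee\sqrt Y)^2$. The pair $(W,N)=(1,Y)$ also satisfies \eqref{eq:key}, and hence \eqref{eq:keycont}. The first inequality in \eqref{eq:chain} then gives $\ee\sqrt{Y+1}\ge g(0)\sqrt L$. Since $\ee\sqrt Y=(1-1/L)\,\ee\sqrt{Y+1}$,
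\[
\ee N\,\ee W^2\ge\frac\pi4\,\frac{(L-1)^2}{L}\ge\frac\pi4(L-2).
\]

\subsection{Proof of Theorem~\ref{thm:iid}}
The first lower bound follows from Theorem~\ref{thm:exact}(ii). The second is the inequality of \cite{W47}. We include a proof, because for $T\ge0$ its usual regularity conditions are not needed.

Assume that $\ee N$ and $\ee T^2$ are finite and that $\sigma^2=\var\,Z>0$. By Wald's identities, $M=\sum_{i\le N}(Z_i-\mu)$ has $\ee M=0$ and $\ee M^2=\sigma^2\,\ee N$. For $0<t\le1/(2b)$, reweight the distribution of $Z$ by $1+t(z-\mu)$. The new distribution has mean $\mu+t\sigma^2$, and it arises from a member of $\mathcal H_b$ because $U$ is atomless. Validity therefore gives
\[
\ee[TR_t]=\frac1{\mu+t\sigma^2},\qquad R_t=\prod_{i\le N}\bigl(1+t(Z_i-\mu)\bigr).
\]
We have both $R_t-1\ge-1$ and $R_t-1\ge\log R_t\ge tM-t^2b^2N$. Hence
\[
\frac{R_t-1}{t}\ge-|M|-\min\{tb^2N,\,1/t\}\ge-|M|-b\sqrt N.
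\]
The variable $T(|M|+b\sqrt N)$ is integrable, and $(R_t-1)/t\to M$ as $t\searrow0$. Fatou's lemma yields $\ee[TM]\le-\sigma^2\beta^2$. By Cauchy--Schwarz, $\sigma^4\beta^4\le\sigma^2\,\ee N\,\var\,T$, that is, $\ee N\,\var\,W\ge v$.

For the upper bound, put
\[
L'=\max\{L,v/V\},\qquad \epsilon=v/L',\qquad \ell=L'+1+v,\qquad w=\beta/\ell.
\]
Then $\epsilon\le\min\{V,\eta\}$ and $\ell\le(1+\eta)L'$. Also $w\le1/b$, so \eqref{eq:prod} is valid. Let
\[
p=1-\sqrt{\ee(1-wZ)^2}=1-\sqrt{(1-1/\ell)^2+v/\ell^2}.
\]
From $\sqrt{x^2+y}\le x+y/(2x)$ we get $\ell p\ge1-v/(2(\ell-1))>0$, and thus
\[
(\ell p)^2\ge1-\frac v{\ell-1}=\frac1{1+\epsilon}.
\]
Define $V'\ge0$ by $1+V'=(1+V)/(1+\epsilon)$, and take $N=\lfloor X_{V'}/\lambda\rfloor$ with $e^{-\lambda}=1-p$. By \eqref{eq:disc} and $\lambda\ge p$,
\[
\ee W^2=\frac1{\ell^2}\sum_n\frac{e^{-2n\lambda}}{q_n}\le\frac{1+V'}{(\ell p)^2}\le1+V,
\qquad
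\ee N\le\frac{c(V')}p\le(1+\eta)^{3/2}c(V')L'.
\]
It remains to compare $c(V')$ with $c(V)$. If $V'\ge\pi/2-1$, then $\psi(V')=\psi(V)$. Otherwise $V-V'=\epsilon(1+V')\le\pi\eta/2$, and Lemma~\ref{lem:c}(b) gives
\[
\psi(V')-\psi(V)\le\psi(0)-\psi(V-V')\le\sqrt{\pi\eta/2}\le2\sqrt\eta\,\psi(V).
\]
In both cases $c(V')\le(1+\eta)(1+2\sqrt\eta)\,c(V)$. Finally, $c(V)L'\le\max\{c(V)L,v/V\}$ because $c\le1$.

\subsection{Proof of Theorem~\ref{thm:limit}}
The moment assumptions make the pairs $((N+1)/L,W)$ tight and, after discarding finitely many terms, make the variables $W$ uniformly integrable. Let $(X_*,W_*)$ be a subsequential limit. By uniform integrability, \eqref{eq:keycont} and Fatou's lemma,
\[
\ee W_*=1,\qquad \ee\left[W_*e^{-tX_*}\right]\le\frac1{1+t},\qquad \ee W_*^2\le1+V,\qquad \ee X_*\le c(V).
\]
Lemma~\ref{lem:bern} with $a=a_V$ gives
\[
g(a)\le\ee\left[W_*\sqrt{a+X_*}\right]\le\sqrt{\ee W_*^2\,(a+\ee X_*)}\le\sqrt{(1+V)(a+c(V))}=g(a).
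\]
All three inequalities are therefore equalities. The third gives $\ee W_*^2=1+V$. The second gives $W_*=\kappa\sqrt{a+X_*}$ for a constant $\kappa$. Multiplying by $W_*$ and taking expectations shows that $\kappa=\kappa_V$. The first equality now reads
\[
\kappa_V\sqrt{a+x}\;\pp(X_*\in\rmd x)=e^{-x}\,\rmd x.
\]
So $X_*$ has density $f_V$ on $(0,\infty)$, and hence the distribution of $X_V$. All subsequential limits thus agree, and $1/L\to0$, which proves the convergence. The substitution $y=\kappa_V\sqrt{a+x}$ gives the density of $W_*$.

\subsection{Proof of Theorem~\ref{thm:pm}}
Let $k(\theta,\theta')$ be the proposal density, and let $W_\theta$ and $N_\theta$ be the normalized output and the cost at $\theta$. The chain has a transition operator $P$ that is reversible with respect to $\varpi(\theta)\,\rmd\theta\;y\,\pp(W_\theta\in\rmd y)$. Write $\ee_*$ for expectation under this distribution, and put
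\[
\rho(\theta)=\frac1{\varpi(\theta)}\int\varpi(\theta')k(\theta',\theta)\,\rmd\theta'.
\]
Then $\overline m=\int\rho(\theta)\,\ee N_\theta\,\varpi(\theta)\,\rmd\theta$. The acceptance probability in state $(\theta,y)$ satisfies
\[
\alpha(\theta,y)=\int\ee\min\left\{k(\theta,\theta'),\ \frac{\varpi(\theta')k(\theta',\theta)W_{\theta'}}{\varpi(\theta)\,y}\right\}\rmd\theta'\le\frac{\rho(\theta)}y.
\]

We use the known bound $1+\sigma_\phi^2\ge\ee_*[\phi^2/\alpha]$; compare \cite{DL18}. To derive it, recall that $1+\sigma_\phi^2=2\int(1-x)^{-1}e_\phi(\rmd x)$, where $e_\phi$ is the spectral measure of $\phi$ for $P$; see \cite{KV86}. If $\xi_0,\xi_1$ are consecutive states and $F$ is square integrable, reversibility gives
\[
\ee_*[F(I-P)F]=\tfrac12\,\ee\bigl(F(\xi_1)-F(\xi_0)\bigr)^2\le2\,\ee_*[\alpha F^2].
\]
By the spectral theorem and Cauchy--Schwarz, $(\ee_*[\phi F])^2\le(1+\sigma_\phi^2)\,\ee_*[\alpha F^2]$. Taking $F=\phi/(\alpha+\epsilon)$ and letting $\epsilon\searrow0$ proves the bound. Consequently,
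\[
1+\sigma_\phi^2\ge\int\phi(\theta)^2\,\frac{\ee W_\theta^2}{\rho(\theta)}\,\varpi(\theta)\,\rmd\theta.
\]
Multiplying by $\overline m$ and applying Cauchy--Schwarz once more eliminates $\rho$:
\[
\overline m\,(1+\sigma_\phi^2)\ge\left(\int|\phi(\theta)|\sqrt{\ee N_\theta\,\ee W_\theta^2}\;\varpi(\theta)\,\rmd\theta\right)^2.
\]
Theorem~\ref{thm:exact}(iii) completes the proof.

\subsection{Proof of Theorem~\ref{thm:impl}}
The output is non-negative. The intervals $B_j=(e^{-(j+1)\delta},e^{-j\delta}]$ partition $(0,1]$, so averaging over $X_V$ gives
\[
\ee[T\mid Z_1,Z_2,\dots]=\frac1b\sum_{n\ge0}\Pi_n.
\]
This has mean $\beta$.

Let $S_n=\sum_{i\le n}Z_i/b$, and let $\tau(x)=\min\{n:S_n>x\}=\#\{n\ge0:S_n\le x\}$. The inequality of \cite{L70} bounds the expected overshoot of a random walk with iid non-negative steps, at any level $x\ge0$, by the second moment of a step divided by its mean. Here that ratio is $\eta$. With Wald's identity, it gives
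\begin{equation}
\label{eq:lorden}
H(x):=\ee\,\tau(x)\le L(x+\eta),\qquad x\ge0.
\end{equation}
Since $\Pi_n\le e^{-S_n}$, we have $N\le\tau(X_V+\delta)$ on $\{X_V>0\}$, and $N=0$ otherwise. Thus $N$ is finite, and Lemma~\ref{lem:c}(c) gives
\[
\ee N\le L\bigl(c(V)+(\delta+\eta)\,\pp(X_V>0)\bigr)\le(1+2\delta+2\eta)\,c(V)L.
\]

Let $D_j$ be the number of $n\ge0$ with $\Pi_n\in B_j$. If $n_0$ is the first such index, every later one satisfies $S_n-S_{n_0}<\delta$. By the strong Markov property, $D_j$ is stochastically dominated by $\tau(\delta)$. Counting pairs of indices and using \eqref{eq:lorden},
\begin{align*}
\ee\,\tau(\delta)^2&\le2\sum_{0\le n\le n'}\pp(S_{n'}\le\delta)=2\int_{[0,\delta]}H(\delta-x)\,H(\rmd x)\\
&\le2L\left(\eta H(\delta)+\int_0^\delta H(x)\,\rmd x\right)\le L^2(\delta^2+4\delta\eta+2\eta^2)\le L^2(\delta+2\eta)^2.
\end{align*}
Therefore, by \eqref{eq:disc} and $1-e^{-\delta}\ge\delta e^{-\delta/2}$,
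\[
\ee T^2\le\frac1{b^2}\sum_j\frac{e^{-2j\delta}\,\ee D_j^2}{q_j}
\le\beta^2(1+V)\frac{(\delta+2\eta)^2}{(1-e^{-\delta})^2}
\le\beta^2(1+V)\,e^\delta\left(1+\frac{2\eta}\delta\right)^2.
\]

\begin{thebibliography}{99}

\bibitem[Andrieu and Roberts(2009)]{AR09}
Andrieu, C. and Roberts, G.~O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.}, 37:697--725.

\bibitem[Blanchet et~al.(2015)]{BCG15}
Blanchet, J.~H., Chen, N., and Glynn, P.~W. (2015). Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. In \emph{Proceedings of the 2015 Winter Simulation Conference}.

\bibitem[Chopin et~al.(2024)]{CCS24}
Chopin, N., Crucinio, F.~R., and Singh, S.~S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

\bibitem[Dagum et~al.(2000)]{DKLR00}
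Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. \emph{SIAM J. Comput.}, 29:1484--1496.

\bibitem[Deligiannidis and Lee(2018)]{DL18}
Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.}, 28:2309--2334.

\bibitem[Fearnhead et~al.(2008)]{FPR08}
Fearnhead, P., Papaspiliopoulos, O., and Roberts, G.~O. (2008). Particle filters for partially observed diffusions. \emph{J. R. Stat. Soc. B}, 70:755--777.

\bibitem[Jacob and Thiery(2015)]{JT15}
Jacob, P.~E. and Thiery, A.~H. (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.}, 43:769--784.

\bibitem[Kipnis and Varadhan(1986)]{KV86}
Kipnis, C. and Varadhan, S.~R.~S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19.

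\bibitem[Klefsj\"o(1983)]{K83}
Klefsj\"o, B. (1983). A useful ageing property based on the Laplace transform. \emph{J. Appl. Probab.}, 20:615--626.

\bibitem[Lorden(1970)]{L70}
Lorden, G. (1970). On excess over the boundary. \emph{Ann. Math. Statist.}, 41:520--527.

\bibitem[Lyne et~al.(2015)]{L15}
Lyne, A.-M., Girolami, M., Atchad\'e, Y., Strathmann, H., and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statist. Sci.}, 30:443--467.

\bibitem[Mendo(2019)]{M19}
Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Process. Appl.}, 129:4366--4384.

\bibitem[Moka et~al.(2019)]{MKJ19}
Moka, S., Kroese, D.~P., and Juneja, S. (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. In \emph{Proceedings of the 2019 Winter Simulation Conference}. arXiv:1907.01843.

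\bibitem[Rhee and Glynn(2015)]{RG15}
Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043.

\bibitem[Shaked and Shanthikumar(2007)]{SS07}
Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.

\bibitem[Wolfowitz(1947)]{W47}
Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18:215--230.

\end{thebibliography}
\end{document}
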